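# Local minimizers of the Huber approximation in large-sample non-linear ℓ₁ fitting

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how large the Huber parameter μ must be for a non-linear ℓ₁ fit to m random observations to have a single local minimizer near a non-degenerate population solution. The model is analytic, has a fixed number of parameters, and has no non-zero parameter direction along which its derivative is constant. The data have regular densities, and μ → 0. The answer depends on a curvature matrix G, which vanishes for correctly specified models. If G is positive semidefinite, no smoothing is needed in the limit. Otherwise the probability of uniqueness tends to one if and only if mμ → ∞, and uniqueness then fails with probability exp(−(Λ\* + o(1))mμ) for an explicit constant Λ\*. When mμ has a finite limit, we compute the limiting mean number of local minimizers. In the second case this mean decreases strictly with the amount of smoothing.

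*Keywords:* Non-differentiable optimization; Huber function; Local minimizers; Kac–Rice formula; Large deviations

## 1. Introduction

This paper concerns the fitting of a model $r(x,t)$, $x\in\mathbb R^n$, to observations $(t_i,y_i)$ by minimizing

$$f(x)=\sum_{i=1}^m|c_i(x)|,\qquad c_i(x)=r(x,t_i)-y_i. \tag{1}$$

Following Tishler and Zang (1982), Pınar and Hartmann (2006) replace the absolute value by Huber's function with parameter $\mu$. They track a stationary point as $\mu\downarrow0$, and test the inertia of a matrix $K$ before each Newton step. They report difficulties with negative curvature, and name the choice of the initial $\mu$ as a topic for further study.

For the statistician, the target is a minimizer $x_0$ of the expected loss, which is typically smooth and strongly convex near $x_0$. An algorithm, however, sees only the sample function. We ask whether that function has one local minimizer near $x_0$ or several and, if several, how large $\mu$ must be to merge them.

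Related work falls into three groups.

1. *Linear models.* Here the problem is convex. Bassett and Koenker (1978) obtained the limit law of the estimator, and Knight (2008) that of the exactly fitted design points. He et al. (2023) study the local strong convexity produced by smoothing.
2. *Smooth losses.* Mei et al. (2018) give conditions under which empirical and population critical points correspond one to one. Maillard et al. (2020) and Montanari and Saeed (2026) count critical points in high dimension by the Kac–Rice method.
3. *Non-smooth losses.* The closest work is Wang et al. (2026), who show that a benign population landscape need not carry over to the sample. They apply Gaussian Kac–Rice formulas to candidate minimizers with as many active terms as variables.

Thus the possibility of extra minimizers for non-smooth losses is known. To our knowledge, the following exact results on their number and on their removal by smoothing are new. They hold under assumptions A1–A3 below, for fixed $n$, in a fixed small ball around $x_0$, as $m\to\infty$ and $\mu\to0$.

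- If $m\mu\to\kappa_0<\infty$, the mean number of local minimizers tends to an explicit limit $L(\kappa_0)$. This includes $f$ itself (Theorem 1).
- If the matrix $G$ in (4) is positive semidefinite, then $L\equiv1$. Otherwise $L$ decreases strictly to $1$, and several minimizers occur with probability bounded away from zero (Theorem 2).
- In the latter case we find the exact exponential rate at which this probability vanishes whenever $m\mu\to\infty$, however slowly (Theorem 3).

We use the Kac–Rice method (Azaïs and Wschebor, 2009) and Cramér's change of measure. Summing over active sets and applying a local limit theorem is the approach of Bassett and Koenker. The identity $L\equiv1$ for semidefinite $G$ is essentially a determinant identity of Dereziński (2019).

Section 2 gives the setting, Section 3 the results and proofs, and Section 4 an example.

## 2. The Huber approximation with random data

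For $\mu\ge0$ let

$$\phi(s)=\max_{|\theta|\le1}\big(\theta s-\tfrac12\mu\theta^2\big),\qquad \Phi(x)=\sum_{i=1}^m\phi(c_i(x)),\qquad \kappa=m\mu. \tag{2}$$

This is the Huber approximation if $\mu>0$, and $\Phi=f$ if $\mu=0$. The active set at $x$ is $A=\{i:|c_i(x)|\le\mu\}$. Let $\theta_i$ attain the maximum in (2) at $s=c_i(x)$. Then $\theta_i=\operatorname{sgn}c_i(x)$ for $i\notin A$, and $\lambda=(\theta_i)_{i\in A}$ satisfies $c_A(x)=\mu\lambda$. If $\mu=0$, any $\lambda\in[-1,1]^A$ is allowed, and the bounds below refer to all choices.

Let $J$ have rows $\nabla c_i(x)^T$, $i\in A$, and put

$$g=\sum_{i=1}^m\theta_i\nabla c_i(x),\qquad \bar G=\sum_{i=1}^m\theta_i\nabla^2c_i(x),\qquad K=\begin{bmatrix}\bar G&J^T\\ J&-\mu I\end{bmatrix}. \tag{3}$$

A point is *stationary* if $g=0$ for some allowed $\lambda$. We say that $K$ *passes the inertia test* if it has $n$ positive and $|A|$ negative eigenvalues. For $\mu>0$ this means $\bar G+J^TJ/\mu\succ0$. For $\mu=0$ it means that $J$ has full row rank and $\bar G\succ0$ on $\ker J$ (Gould, 1985). By the standard second-order conditions, a stationary point with $K$ non-singular and all $|\lambda_i|<1$ is a local minimizer exactly when $K$ passes the test.

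The observations are independent copies of $(t,y)$, whose law is $P$. The law $\nu$ of $t$ has a bounded density on a compact box $T$, and $y$ has conditional density $p(y|t)$. Write $c(x)=r(x,t)-y$ and $a(t)=\nabla r(x_0,t)$, where $\nabla$ acts on $x$. Define

$$\sigma(dt)=2p(r(x_0,t)|t)\,\nu(dt),\quad B=\int aa^Td\sigma,\quad G=E\big[\operatorname{sgn}(c(x_0))\nabla^2c(x_0)\big],\quad H=G+B. \tag{4}$$

We assume the following throughout.

**A1** The function $r$ is real analytic near $\{x_0\}\times T$. For every $e\ne0$, the function $e^Ta(t)$ is not constant on $T$.

**A2** The density $p(y|t)$ is bounded and Lipschitz in $y$, uniformly in $t$.

**A3** $E[\operatorname{sgn}(c(x_0))a(t)]=0$ and $H\succ0$.

Put $\gamma(x)=Eg(x)/m$. Since $\phi'(s)$ is the average of $\operatorname{sgn}$ over $[s-\mu,s+\mu]$, integration in $y$ gives

$$\gamma(x_0)=O(\mu),\quad \nabla\gamma(x)=H+O(|x-x_0|+\mu),\quad E\bar G(x)/m=G+O(|x-x_0|+\mu). \tag{5}$$

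Thus A3 says that $x_0$ is a non-degenerate local minimizer of the expected ℓ₁ loss.

Fix a closed ball $U$ centred at $x_0$, so small that $\nabla\gamma\succeq H/2$ on $U$ for small $\mu$ and that Lemma 1 holds. Let $N$ be the number of local minimizers of $\Phi$ in $U$, and $D$ the diameter of the set of stationary points in $U$.

Two quantities appear in the results. For a symmetric $n\times n$ matrix $\Gamma$ and a $k\times n$ matrix $J$, let

$$w_\kappa(\Gamma,J)=\left|\det\begin{bmatrix}\Gamma&J^T\\ J&-\kappa I\end{bmatrix}\right|$$

if this matrix has $n$ positive and $k$ negative eigenvalues, and let $w_\kappa=0$ otherwise. This function is jointly continuous. Expanding in the entries $-\kappa$ shows that $w_\kappa\le C^{k+1}$ when $\kappa$, $\Gamma$ and the rows of $J$ are bounded. Hence

$$L(\kappa)=\frac{\exp(-\kappa\sigma(T))}{\det H}\sum_{k\ge0}\frac1{k!}\int_{T^k}w_\kappa\big(G,[a(t_1),\dots,a(t_k)]^T\big)\,d\sigma^k \tag{6}$$

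is continuous on $[0,\infty)$.

For unit vectors $e$ and $\tau\ge0$ let

$$\Lambda(e,\tau)=\int\big[1-\exp(-\tau(a^Te)^2)\big]d\sigma+\tau\,e^TGe,\qquad \Lambda^*=\min_{|e|=1}\ \sup_{\tau\ge0}\Lambda(e,\tau). \tag{7}$$

The supremum is lower semicontinuous in $e$. It is positive because $\partial_\tau\Lambda(e,0)=e^THe$. So the minimum is attained, and $0<\Lambda^*\le\infty$.

**Remark 1.** If $r(x_0,t)$ is the conditional median of $y$, then $G=0$. Under misspecification $G$ has no preferred sign: reflecting the data in the curve $r(x_0,\cdot)$ preserves $B$ and changes $G$ to $-G$.

**Remark 2.** A1 excludes a free additive constant in the model. Some such restriction is needed, since the median of an even sample is not unique. By analyticity, A1 also gives $a^Te\ne0$ almost everywhere for each $e\neq0$.

## 3. Number of minimizers and rate of decay

Below, $m$ is large and $\mu$ is small. The positive constants $C,c$ do not depend on $m$, $\mu$ or $x$. The first five lemmas show that the stationary points form one small cluster, and allow union bounds near this cluster that lose no power of $m$.

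**Lemma 1.** *If $U$ is small enough, there is an integer $\ell$ such that, for $x$ in a neighbourhood of $U$ and numbers $0<|\theta_j|\le2$, the vector $\sum_{j\le\ell}\theta_j\nabla r(x,t_j)$ has a density bounded by $C\prod_j|\theta_j|^{-1/2}$.*

**Proof.** Take a smooth $\chi\ge0$, supported near $T$, with $\nu\le\chi\,dt$. By A1, for each $t$ near $T$ and each unit $e$, some $t$-derivative of $e^Ta$ of positive order is non-zero at $t$.

We use van der Corput's estimate (Stein, 1993, Chapter VIII, Proposition 5). If a derivative of order $j\ge1$ of the phase is bounded away from zero on the support of a smooth amplitude, the oscillatory integral at frequency $s$ is $O(s^{-1/j})$, uniformly over phases bounded in $C^{j+1}$. Compactness and a partition of unity give $\beta\in(0,1/2]$ with

$$\Big|\int\exp(i\xi^T\nabla r(x,t))\chi(t)\,dt\Big|\le C(1+|\xi|)^{-\beta}$$

for all $x$ near $x_0$. Choose $\ell>n/\beta$, use $1+|\theta\xi|\ge\frac12|\theta|(1+|\xi|)$, and apply Fourier inversion to the image of the dominating measure $(\chi\,dt)^\ell$. □

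Call a law $P'$ of one observation *admissible* if $P'\le2P$. For $M$ independent observations with such a law and $x\in U$, let $S$ and $V$ be the corresponding sums $g$ and $\bar G$, centred and divided by $\sqrt M$. Let $\omega$ be the centred normal density with covariance $\int aa^Td\nu$.

**Lemma 2.** *For large $M$, uniformly over admissible laws, the following hold.*

(a) *For $\rho\ge0$, the measure $P'(S\in dv,\ |V|\ge\rho)$ has density at most $C\exp(-c|v|^2-c\rho^2)$.*

(b) *If $M\to\infty$, $x\to x_0$, $\mu\to0$ and $P'\to P$ in total variation, the density of $S$ tends to $\omega$ uniformly.*

**Proof.** Given $t$, the weight $\theta$ has atoms at $\pm1$ and a bounded density in between. By Lemma 1, the bounded vector $\Xi=\sum_{j\le\ell}\theta_j\nabla c_j(x)$ has a bounded density. So for $\xi\ne0$ and any real $b$, the probability that $\xi^T\Xi-b$ lies within $\delta\min(|\xi|,1)$ of $2\pi\mathbb Z$ is at most $C\delta$.

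By this and Plancherel's theorem, the characteristic function $\chi$ of one centred summand satisfies

$$|\chi(\xi)|^\ell\le1-c\min(|\xi|^2,1),\qquad\int|\chi|^{2\ell}\le C.$$

Thus $|\chi(\xi/\sqrt M)|^M\le\exp(-c|\xi|^2)$ for $|\xi|\le\sqrt M$, and its integral over the remaining $\xi$ is at most $CM^{n/2}\exp(-cM)$. Fourier inversion shows that $S$ has density at most $C$, and dominated convergence gives (b).

For (a), split the observations into halves. If $S$ is near $v$ and $|V|\ge\rho$, one half contributes at least $c(|v|+\rho)$ to the norm of $(S,V)$. Bound the probability of this by Hoeffding's inequality, condition on that half, and use the bounded density of the other half. □

**Lemma 3.** *Let $\mathcal N\subset U$ be $1/m$-separated, $0<\varepsilon\le1/2$ and $R\ge1$. For $x\in\mathcal N$, let $\mathcal B_x$ be an event of probability at most $q$ determined by a fixed set of at most $m-\lfloor\varepsilon m\rfloor$ observations. Then*

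$$\sum_{x\in\mathcal N}P\big(\mathcal B_x,\ |g(x)|\le R\big)\le C_\varepsilon R^{2n+1}q^{1-\varepsilon}.$$

**Proof.** Write $g(x)=g'+g''$, where $g''$ comes from $\lfloor\varepsilon m\rfloor$ observations on which $\mathcal B_x$ does not depend. Put

$$u=\sqrt m\,\gamma(x),\qquad W=|g'-Eg'|/\sqrt m,\qquad v=(g''-Eg'')/\sqrt m.$$

If $|g|\le R$, then $1+|u|\le(1+|v|)(1+W)(1+R)$. By Lemma 2(a), given the observations in $g'$, the probability of $|g|\le R$ is at most

$$C_\varepsilon m^{-n/2}R^{2n+1}(1+W)^{n+1}(1+|u|)^{-n-1}.$$

All moments of $W$ are bounded, so Hölder's inequality gives $E[(1+W)^{n+1};\mathcal B_x]\le C_\varepsilon q^{1-\varepsilon}$. The points $u$ are $c/\sqrt m$-separated, so $\sum(1+|u|)^{-n-1}\le Cm^{n/2}$. □

For a fixed subsample with gradient sum $g'$, define its *oscillation* $\Omega(x,\rho)$ as the supremum of

$$\big|g'(x')-g'(x)-E'[g'(x')-g'(x)]\big|$$

over $x'\in U$ with $|x'-x|\le\rho$. Here $E'$ is the expectation under the admissible law in use.

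**Lemma 4.** *For each $s_0>0$ there are $C,c$ such that $P'(\Omega(x,\rho)\ge sm\rho)\le C\exp(-csm\rho)$ for $s\ge s_0$. The same holds with $\bar G$ in place of $g$.*

**Proof.** On a ball of radius $h$ about $x''$, one summand varies by at most

$$C\min\big\{1,\ h+\phi'(c(x'')+Ch)-\phi'(c(x'')-Ch)\big\}.$$

This envelope has mean and second moment $O(h)$, because $c(x'')$ has a bounded density and $\int[\phi'(s+Ch)-\phi'(s-Ch)]ds=4Ch$.

Cover the ball of radius $\rho$ by a bounded number of balls of radius $\eta\rho$, with $\eta$ a small multiple of $s_0$. Apply Bernstein's inequality to the increments from $x$ to their centres, and to the sums of their envelopes. All these sums have bounded terms and variance $O(m\rho)$, and the envelope sums have mean $O(\eta m\rho)$. □

**Lemma 5.**

(a) *Fix a small $\delta>0$. Outside an event of probability at most $C_\delta\exp(-c_\delta m)$, we have $N\ge1$, all stationary points in $U$ are within $\delta$ of $x_0$, and $|\bar G(x)/m-G|\le C\delta$ for $|x-x_0|\le2\delta$.*

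(b) *Let $R\ge1$. Outside an event of probability at most $C\exp(-cR)$, we have $D\le R/m$, and $|g|\le CR$ at all points of $U$ within $R/m$ of a stationary point in $U$.*

**Proof.** Lemma 4, with Hoeffding's inequality at $x_0$, makes $g/m$ and $\bar G/m$ uniformly close to their means on $U$, outside an exponentially small event. Now (5) gives (a). In particular $(x-x_0)^Tg(x)>0$ on $\partial U$, so the minimum of $\Phi$ over $U$ is interior.

For (b), put $\rho=R/m$ and let $\mathcal N$ be a maximal $\rho$-separated subset of $U$. Let $\Omega_x$ be the larger of the oscillations $\Omega(x,3\rho)$ of the two halves of the sample. For a small constant $c_1$, let $\mathcal F_R$ be the event that some $x\in\mathcal N$ within $\rho$ of a stationary point has $\Omega_x\ge c_1R$.

At such an $x$ we have $|g(x)|\le CR+2\Omega_x\le C\Omega_x$. Split according to $2^jc_1R\le\Omega_x<2^{j+1}c_1R$ and to the half attaining $\Omega_x$. Lemmas 3 and 4 give

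$$P(\mathcal F_R)\le\sum_{j\ge0}C(2^jR)^{2n+1}\exp(-c2^jR)\le C\exp(-cR).$$

Outside $\mathcal F_R$ the asserted bound on $g$ holds. Also, no two stationary points are at a distance in $[\rho,2\rho]$: their values of $Eg$ would differ by at least $cR$, whereas the oscillations allow only $4c_1R$. Excluding $\mathcal F_R,\mathcal F_{2R},\mathcal F_{4R},\dots$ proves (b). □

We can now count minimizers.

**Theorem 1.** *Under A1–A3, if $m\to\infty$ and $m\mu\to\kappa_0\in[0,\infty)$, then $EN\to L(\kappa_0)$.*

**Proof.** *Step 1: non-degeneracy.* We use Bulinskaya's lemma (Azaïs and Wschebor, 2009, Propositions 6.5 and 6.11). It concerns a $C^2$ random field with values in $\mathbb R^d$ whose one-point densities are locally uniformly bounded. Almost surely, such a field has no zero on a given set of dimension at most $d-1$ and, if its domain is open in $\mathbb R^d$, no zero with singular Jacobian.

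Applied to $n+1$ residuals, the lemma shows that at most $n$ residuals vanish at any point. Hence at least $\ell$ weights $\theta_i$ are always non-zero.

Fix $A$ with $|A|=k$, and fix signs $\theta_j$, $j\notin A$. The field

$$F(x,\lambda)=\Big(\sum_i\theta_i\nabla c_i(x),\ c_A(x)-\mu\lambda\Big),\qquad\theta_A=\lambda,$$

has Jacobian $K$. By Lemma 1 and A2, its density is locally bounded wherever at least $\ell$ weights are non-zero. So, almost surely, every stationary point in $U$ has $K$ non-singular and $(x,\lambda)$ interior to $U\times[-1,1]^k$.

*Step 2: a counting formula.* Let $N_A(v)$ count, over all choices of signs, the solutions of $F=(v,0)$ in $U\times[-1,1]^k$ at which $K$ passes the inertia test and $\theta_jc_j(x)>\mu$ for $j\notin A$. Then $N=\sum_AN_A(0)$.

A limit of such solutions as $v\to0$ is a stationary point. It cannot satisfy $\theta_jc_j(x)=\mu$ for any $j\notin A$, since an active multiplier would then be $\pm1$. By compactness and the inverse function theorem, $N_A(v)=N_A(0)$ for all small $v$, almost surely.

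Moreover, $N_A(v)$ has a deterministic bound for each $m$. Indeed, the counted solutions are isolated, and the fibres of a projection of a compact semianalytic set have boundedly many components (Bierstone and Milman, 1988, Theorem 3.14).

Let $\delta_\varepsilon$ be the uniform density on the ball of radius $\varepsilon$ about $0$. Dominated convergence gives $EN_A(0)=\lim_{\varepsilon\to0}\int\delta_\varepsilon(v)EN_A(v)\,dv$. We apply the area formula to the map $(x,\lambda)\mapsto(v,y_A)$. Congruence with $\operatorname{diag}(m^{-1/2}I_n,m^{1/2}I_k)$ rescales $K$, and we obtain

$$EN_A(0)=\lim_{\varepsilon\to0}m^{n-k}\int_U\int_{[-1,1]^k}E\Big[\delta_\varepsilon(g)\,w_\kappa(\bar G/m,J)\prod_{i\in A}p(r(x,t_i)-\mu\lambda_i|t_i)\prod_{j\notin A}1_{\{|c_j(x)|>\mu\}}\Big]d\lambda\,dx. \tag{8}$$

Here $g$ and $\bar G$ are formed with $\theta_A=\lambda$ and $\theta_j=\operatorname{sgn}c_j(x)$ for $j\notin A$. For each $m$, choose $\varepsilon\le1$ so small that dropping the limit changes the sum over $A$ by at most $1/m$.

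*Step 3: the limit.* If $k>\sqrt m$, apply Lemma 1 to $\ell$ active observations and integrate over $\lambda$. All sets of size $k$ together contribute at most $m^nC^k/k!$. The sum of these bounds tends to zero.

Let $k\le\sqrt m$ and put $x=x_0+u/\sqrt m$. Condition on $t_A$ and on the event that $|c_j(x)|>\mu$ for all $j\notin A$. The inactive observations then have an admissible law within $O(\mu)$ of $P$ in total variation. Writing $E'$ for the conditional expectation, we have $E'g=m\gamma(x)+O(1+k)$. Lemma 2(a) and (5) give

$$m^{n/2}E'\delta_\varepsilon(g)\le C\exp(-c|u|^2).$$

After summation over the sets of size $k$, the integrand in $u$ is therefore dominated by $C^{k+1}\exp(-c|u|^2)/k!$.

Now fix $k$ and $u$. Then $E'g/\sqrt m\to Hu$ and $\bar G/m=G+o(1)+O(|V|/\sqrt m)$. Lemma 2(a) makes large values of $V$ negligible, and Lemma 2(b) gives

$$m^{n/2}E'\big[\delta_\varepsilon(g)w_\kappa(\bar G/m,J)\big]\to\omega(-Hu)\,w_{\kappa_0}\big(G,[a(t_1),\dots,a(t_k)]^T\big).$$

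The conditioning event has probability tending to $\exp(-\kappa_0\sigma(T))$. In the limit, the densities $p$ and the integration over $\lambda$ turn $\nu^k$ into $\sigma^k$. Finally $\binom mk m^{-k}\to1/k!$ and $\int\omega(-Hu)\,du=1/\det H$. Dominated convergence yields (6). □

The proof is unchanged if each minimizer is counted with a continuous weight $\zeta_k(\lambda,\bar G/m,J)\in[0,1]$. The integrand in (6) then gains the factor $2^{-k}\int\zeta_k(\lambda,G,J)\,d\lambda$.

**Theorem 2.** *Assume A1–A3.*

(a) *If $G\succeq0$, then $L\equiv1$.*

(b) *If $G$ has a negative eigenvalue, then $L$ is strictly decreasing on $[0,\infty)$ with limit $1$. Furthermore, $\liminf P(N\ge2)>0$ whenever $m\mu\to\kappa_0<\infty$.*

(c) *If $G\preceq0$, then $L(0)=\det B/\det(G+B)$.*

**Proof.** Let $\det_+X=\det X$ if $X\succ0$, and $\det_+X=0$ otherwise. For $\kappa>0$ we have $w_\kappa(\Gamma,J)=\kappa^k\det_+(\Gamma+J^TJ/\kappa)$. Hence

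$$L(\kappa)=\frac{E\det_+(G+B_\kappa)}{\det H},\qquad B_\kappa=\frac1\kappa\sum_{t\in\Pi_\kappa}a(t)a(t)^T,$$

where $\Pi_\kappa$ is a Poisson process of intensity $\kappa\sigma$. As $\kappa\to\infty$, all moments of $|B_\kappa-B|$ tend to zero, so $L(\kappa)\to1$.

Let $0<\kappa<\kappa'$. Obtain $\Pi_\kappa$ from $\Pi_{\kappa'}=\{t_1,\dots,t_k\}$ by keeping each point independently with probability $\kappa/\kappa'$. On the box $[0,1/\kappa]^k$ put

$$Q(s)=\det\nolimits_+\Big(G+\sum_is_i\,a(t_i)a(t_i)^T\Big).$$

The determinant is affine in each $s_i$. Positive definiteness persists as $s_i$ increases, and the determinant vanishes where it begins. So $Q$ is convex in each variable.

It follows that $Q\le\hat Q$, where $\hat Q$ is the multi-affine function agreeing with $Q$ at the vertices. At the interior point $s^\circ=(1/\kappa',\dots,1/\kappa')$,

$$Q(s^\circ)=\det\nolimits_+(G+B_{\kappa'}),\qquad\hat Q(s^\circ)=E\big[\det\nolimits_+(G+B_\kappa)\mid\Pi_{\kappa'}\big].$$

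Thus $L(\kappa)\ge L(\kappa')\ge1$. If $G\succeq0$, then $Q=\hat Q$, which proves (a).

Suppose $G$ has a negative eigenvalue. Since $L(\kappa')>0$, the event $Q(s^\circ)>0$ has positive probability. We claim that $\hat Q(s^\circ)>Q(s^\circ)$ on this event. Otherwise the non-negative, separately concave function $\hat Q-Q$ vanishes at an interior point, and hence on the whole box. Then $Q$ is a polynomial. It vanishes near $s=0$, so it vanishes identically, a contradiction. This proves strict monotonicity, which extends to $\kappa=0$ by continuity.

To pass from the mean to a probability, call a minimizer *$\delta$-good* if

$$|A|\le1/\delta,\qquad|\lambda_i|\le1-\delta\ \ (i\in A),\qquad\bar G/m+J^TJ/(\kappa_0+\delta)\succeq\delta I.$$

Let $N_\delta$ count these. Whenever $w_{\kappa_0}(G,J)>0$, we have $G+J^TJ/(\kappa_0+\delta)\succeq\delta I$ for small $\delta$; for $\kappa_0=0$ this is Finsler's lemma. Use weights $\zeta_k$ that equal one on the $2\delta$-good set and vanish off the $\delta$-good set. Since $L(\kappa_0)>1$, we get $\liminf EN_\delta>1$ for some $\delta>0$.

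Let $x$ be $\delta$-good. Put $\mu'=(\kappa_0+\delta)/m\ge\mu$ and $\Delta_i=c_i(x+d)-c_i(x)$. Each difference $\phi(c_i+\Delta_i)-\phi(c_i)-\theta_i\Delta_i$ is non-negative. For $i\in A$ and $|\Delta_i|\le\delta\mu'$ it is at least $\Delta_i^2/(2\mu')$, by taking $\theta=\lambda_i+\Delta_i/\mu'$ in (2). Since $g=0$, for $0<|d|\le c_\delta/m$ we obtain

$$\Phi(x+d)-\Phi(x)\ge\tfrac12d^T(\bar G+J^TJ/\mu')d-C_\delta m|d|^3>0.$$

Two good minimizers within $c_\delta/m$ of each other would thus each be higher than the other. Therefore $N_\delta\le C_\delta(1+mD)^n$, and $EN_\delta^2$ is bounded by Lemma 5(b). The inequality

$$EN_\delta\le1+(EN_\delta^2)^{1/2}P(N\ge2)^{1/2}$$

completes (b).

If $G\preceq0$ and $\kappa=0$, only $k=n$ contributes to (6), with $w_0=(\det J)^2$. The integral form of the Cauchy–Binet formula gives (c). □

We turn to the rate at which smoothing removes the extra minimizers. The proof shows that this rate is attained by a shortage of residuals in the quadratic zone of $\phi$, which splits one well into two.

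**Theorem 3.** *Assume A1–A3, $\mu\to0$ and $\kappa=m\mu\to\infty$.*

(a) *Let $\mathcal U$ be the event that $\Phi$ has exactly one stationary point in $U$, that this point is a local minimizer, and that $K$ passes the inertia test there. Then $\limsup\kappa^{-1}\log P(\mathcal U^c)\le-\Lambda^*$.*

(b) *If $G$ has a negative eigenvalue, then $0<\Lambda^*<\sigma(T)$ and*

$$\lim\frac1{m\mu}\log P(N\ge2)=-\Lambda^*. \tag{9}$$

**Proof of (a).** Fix $0<\Lambda'<\Lambda^*$. For each unit $e$ choose $\tau$ with $\Lambda(e,\tau)>\Lambda'$. For small $b>0$ and a large constant $C_0$, put $q(t)=((a(t)^Te)^2-C_0b)_+$. For small $\eta>0$ and $|x-x_0|\le\eta$, consider the event

$$\frac1\kappa\sum_{i\le m-\lfloor\eta m\rfloor}q(t_i)\,1_{\{|c_i(x)|\le(1-\eta)\mu\}}\le C_0b-e^TGe. \tag{10}$$

By A2, the indicator has conditional mean $2\mu[p(r(x_0,t)|t)+O(\eta+\mu)]$ given $t$. Chernoff's bound with parameter $\tau$ shows that (10) has probability at most

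$$\exp\big(-\kappa[\Lambda(e,\tau)-C(1+\tau)(b+\eta+\mu)]\big).$$

Choose $b=b(e)$ so that this is at most $\exp(-\Lambda'\kappa)$ for all small $\eta,\mu$. Finitely many of the caps $|e'-e|<b(e)$ cover the unit sphere. Let $\mathcal B_x$ be the union of the corresponding events (10), so that $P(\mathcal B_x)\le C\exp(-\Lambda'\kappa)$.

Take $2\delta$ smaller than $\eta$ and than the chosen numbers $b(e)$. Let $\mathcal N$ be a maximal $c\eta\mu$-separated subset of the ball $|x-x_0|\le2\delta$, with $c$ small. Work on the event of Lemma 5(a).

Suppose that $x\in\mathcal N$, that $\mathcal B_x$ fails, and that $x'$ is a point of this ball within $c\eta\mu$ of $x$. Every index counted in (10) has $|c_i(x')|<\mu$. For $e'$ in the cap of $e$, and $C_0$ large enough,

$$(\nabla c_i(x')^Te')^2\ge q(t_i),\qquad e'^T\bar G(x')e'/m\ge e^TGe-C_0b.$$

Consequently

$$\bar G(x')+\mu^{-1}\sum_{|c_i(x')|<\mu}\nabla c_i(x')\nabla c_i(x')^T\succ0. \tag{11}$$

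This matrix gives the second derivative of $\Phi$ almost everywhere along any line.

Fix $R\ge1$. By Lemma 5(b), outside an event of probability $C\exp(-cR\kappa)$, we have $D\le R\mu$, and $|g|\le CR\kappa$ within $(R+1)\mu$ of the stationary points. If (11) then holds on the ball of radius $R\mu$ about a stationary point, $\Phi$ is strictly convex there and $\mathcal U$ occurs. Otherwise $\mathcal B_x$ occurs at some $x\in\mathcal N$ with $|g(x)|\le CR\kappa$. By Lemma 3,

$$P(\mathcal U^c)\le C_\delta\exp(-c_\delta m)+C\exp(-cR\kappa)+C_\eta(R\kappa)^{2n+1}\exp(-(1-\eta)\Lambda'\kappa).$$

Since $m/\kappa\to\infty$, part (a) follows on letting $R\to\infty$, $\eta\to0$ and $\Lambda'\to\Lambda^*$.

**Proof of (b).** *Step 1: the critical direction.* Here $\sigma\ne0$, since $H\succ0$. By Remark 2, the supremum in (7) is at least $\sigma(T)$ if $e^TGe\ge0$. If $e^TGe<0$, it is less than $\sigma(T)$ and is attained at a unique $\tau>0$. Thus $\Lambda^*<\sigma(T)$.

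Let $(e,\tau_*)$ attain $\Lambda^*$, and put

$$\psi_\tau=\exp(-\tau(a^Te)^2),\qquad H_\tau=G+\int\psi_\tau\,aa^Td\sigma,\qquad\mathcal K(\psi)=\int(\psi\log\psi-\psi+1)\,d\sigma.$$

The equation $\partial_\tau\Lambda(e,\tau_*)=0$ says that $e^TH_{\tau_*}e=0$. It follows that $\mathcal K(\psi_{\tau_*})=\Lambda^*$.

We claim that $H_{\tau_*}\succ0$ on $e^\perp$. Suppose that $e'^TH_{\tau_*}e'\le0$ for a unit vector $e'\perp e$. Then $e'^TGe'<0$. Let $\tau'>0$ maximize $\Lambda(e',\cdot)$, and put $\psi'=\exp(-\tau'(a^Te')^2)$. The inequality

$$\psi\log\psi-\psi+1\ge1-\psi'+\psi\log\psi'$$

is strict unless $\psi=\psi'$. Integrating it with $\psi=\psi_{\tau_*}$ gives

$$\Lambda^*\ge\Lambda(e',\tau')-\tau'e'^TH_{\tau_*}e'\ge\Lambda^*.$$

So $\tau_*(a^Te)^2=\tau'(a^Te')^2$ almost everywhere with respect to $\sigma$. This contradicts Remark 2 for the vectors $\sqrt{\tau_*}\,e\pm\sqrt{\tau'}\,e'$, and proves the claim.

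Given $\varepsilon>0$, fix $\tau$ slightly above $\tau_*$ and write $\psi=\psi_\tau$. Then

$$e^TH_\tau e<0,\qquad H_\tau\succ0\text{ on }e^\perp,\qquad\mathcal K(\psi)<\Lambda^*+\varepsilon. \tag{12}$$

*Step 2: a double well.* Let $\phi_1$ be Huber's function with parameter $1$, and put

$$h(v)=\tfrac12\int_{-1}^1[\phi_1(s+v)-\phi_1(s)]\,ds,\qquad\Psi(z)=\tfrac12z^THz-\int(1-\psi)\,h(a^Tz)\,d\sigma.$$

The function $h$ is even, with $h(0)=0$ and $h''(v)=(1-|v|/2)_+$. So $0\le h(v)\le\min(v^2/2,|v|)$. Hence $\Psi(z)\to\infty$ as $|z|\to\infty$, and $\Psi(z)\ge\frac12z^TH_\tau z$, with equality to second order at $0$.

By (12), $\Psi\ge0$ on $e^\perp$ and on a large sphere $|z|=R_0$, while $\Psi(\pm se)<0$ for small $s>0$. Therefore, for a sufficiently small $\eta>0$, the event

$$\mathcal E_x=\big\{\,|g(x+\mu z)/\kappa-\nabla\Psi(z)|\le4\eta\ \text{ for all }|z|\le R_0\big\}$$

forces a local minimizer of $z\mapsto\Phi(x+\mu z)$ in each of the two open half-balls separated by $e^\perp$. Indeed, on this event $[\Phi(x+\mu z)-\Phi(x)]/(\kappa\mu)$ is within $4\eta R_0$ of $\Psi(z)$.

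*Step 3: change of measure.* Put $\pi_m=\min(1,\kappa/\sqrt m)^n$. By (5), $\gamma$ has a zero at $x_0+O(\mu)$. So the set $\{x\in U:|\gamma(x)|\le m^{-1/2}\}$ contains a $\mu$-separated set $\mathcal N$ with at least $c/\pi_m$ points, all tending to $x_0$.

For $x\in\mathcal N$, let $P'$ be the law whose density relative to $P$ is proportional to $\psi(t)$ if $|c(x)|\le\mu$, and to $1$ otherwise. The normalizing constant is $1-\mu\int(1-\psi)d\sigma+o(\mu)$. Thus $P'$ is admissible and tends to $P$. Substituting $c(x)=\mu s$ in the modified zone and using (5), we find, uniformly for $x\in\mathcal N$ and $|z|\le R_0$,

$$E'[g(x+\mu z)-g(x)]=\kappa\nabla\Psi(z)+o(\kappa),\qquad|E'g(x)|\le2\sqrt m+o(\kappa). \tag{13}$$

Under $P'$, the log-likelihood ratio of the sample has mean $\kappa\mathcal K(\psi)+o(\kappa)$ and variance $O(\kappa)$.

By (13), the ball $|g|\le\eta\kappa$ contains a ball of radius $\frac12\eta\min(\kappa,\sqrt m)$ centred within $2\sqrt m$ of $E'g(x)$. Lemma 2(b) gives $P'(|g(x)|\le\eta\kappa)\ge c\pi_m$.

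Call a half of the sample *atypical* if its oscillation $\Omega(x,R_0\mu)$ exceeds $\eta\kappa$, or if its log-likelihood ratio exceeds its mean by $\varepsilon\kappa$. By Lemma 4 and Chebyshev's inequality, this has probability $o(1)$. Given that half, $|g(x)|\le\eta\kappa$ has probability at most $C\pi_m$, by Lemma 2(a) for the other half.

So with $P'$-probability at least $c\pi_m$, neither half is atypical and $|g(x)|\le\eta\kappa$. In that case $\mathcal E_x$ holds by (13), and the log-likelihood ratio is at most $(\Lambda^*+4\varepsilon)\kappa$. Therefore

$$P(\mathcal E_x)\ge c\pi_m\exp(-(\Lambda^*+4\varepsilon)\kappa).$$

*Step 4: summation.* Let $Y$ be the number of $x\in\mathcal N$ for which $\mathcal E_x$ occurs. Then $EY\ge c\exp(-(\Lambda^*+4\varepsilon)\kappa)$, and $Y\ge1$ implies $N\ge2$.

Each counted point is within $R_0\mu$ of a stationary point, so $Y\le C(1+D/\mu)^n$. Splitting according to whether $D\le R\mu$, Lemma 5(b) and the Cauchy–Schwarz inequality give

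$$EY\le C(1+R)^nP(N\ge2)+C\exp(-cR\kappa).$$

For a large fixed $R$ the last term is negligible. Hence $\liminf\kappa^{-1}\log P(N\ge2)\ge-\Lambda^*-4\varepsilon$. Letting $\varepsilon\to0$ and using (a) proves (9). □

**Corollary 1.** *Assume A1–A3, $m\to\infty$ and $\mu\to0$.*

(a) *$P(N=1)\to1$ if and only if $G\succeq0$ or $m\mu\to\infty$.*

(b) *If $G$ has a negative eigenvalue and $\mu=b(\log m)/m$ with $b>0$, then $P(N\ge2)=m^{-b\Lambda^*+o(1)}$.*

**Proof.** Pass to subsequences along which $m\mu$ converges in $[0,\infty]$. Apply Theorems 1–3, noting that $P(N=0)\to0$ by Lemma 5(a). □

## 4. Numerical results

The values in this section come from evaluating the formulas above, not from simulation.

Consider the estimation of $n$ phases when the amplitude has been overstated:

$$r(x,t)=\sum_{j=1}^n\cos(jt-x_j),\qquad y=\alpha\sum_{j=1}^n\cos jt+\xi,\qquad0<\alpha<1.$$

Here $t$ is uniform on $[0,2\pi]$. The independent error $\xi$ has a symmetric Lipschitz density equal to a constant $p_0>0$ on $[-n,n]$.

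At $x_0=0$ we have $a_j(t)=\sin jt$ and $E[\operatorname{sgn}c(x_0)\mid t]=2p_0(1-\alpha)\sum_j\cos jt$. Assumptions A1–A3 hold, with

$$B=p_0I,\qquad G=-(1-\alpha)p_0I,\qquad H=\alpha p_0I.$$

By Theorems 1 and 2(c), the mean number of local minimizers of $f$ near $0$ tends to $\alpha^{-n}$. For ten phases and $\alpha=1/2$ the limit is $1024$. By Lemma 5(b), these minimizers lie within a distance of order $1/m$ of one another. They therefore matter to an algorithm seeking high accuracy, although their spread is well below the usual sampling scale $m^{-1/2}$.

For $n=1$, with $I_0$ the modified Bessel function, (7) becomes

$$\Lambda^*=\sigma(T)\max_{s\ge0}\big[1-\exp(-s)I_0(s)-(1-\alpha)s\big].$$

The expected number of residuals in the quadratic zone at $x_0$ is asymptotic to $\sigma(T)m\mu$. The last column of Table 1 gives, to leading order, how many such residuals are needed for each factor of ten by which $P(N\ge2)$ is to be reduced.

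**Table 1.** One phase with overstated amplitude

| $\alpha$ | $L(0)$ | $\Lambda^*/\sigma(T)$ | Residuals per factor of ten |
|---|---|---|---|
| 0.75 | 1.33 | 0.284 | 8 |
| 0.50 | 2 | 0.105 | 22 |
| 0.25 | 4 | 0.023 | 100 |

This suggests choosing the initial $\mu$ by the number of residuals it places in the quadratic zone. We have not analysed the effect of such a choice on iteration counts. The limit distribution of $N$ for bounded $m\mu$, models with an additive constant, and growing $n$ are also not treated here.

## References

Azaïs, J.-M., Wschebor, M., 2009. Level Sets and Extrema of Random Processes and Fields. Wiley, Hoboken.

Bassett, G., Koenker, R., 1978. Asymptotic theory of least absolute error regression. Journal of the American Statistical Association 73, 618–622.

Bierstone, E., Milman, P.D., 1988. Semianalytic and subanalytic sets. Publications Mathématiques de l'IHÉS 67, 5–42.

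Dereziński, M., 2019. Fast determinantal point processes via distortion-free intermediate sampling. Conference on Learning Theory; arXiv:1811.03717.

Gould, N.I.M., 1985. On practical conditions for the existence and uniqueness of solutions to the general equality quadratic programming problem. Mathematical Programming 32, 90–99.

He, X., Pan, X., Tan, K.M., Zhou, W.-X., 2023. Smoothed quantile regression with large-scale inference. Journal of Econometrics 232, 367–388.

Knight, K., 2008. Asymptotics of the regression quantile basic solution under misspecification. Applications of Mathematics 53, 223–234.

Maillard, A., Ben Arous, G., Biroli, G., 2020. Landscape complexity for the empirical risk of generalized linear models. Proceedings of Machine Learning Research 107, 287–327.

Mei, S., Bai, Y., Montanari, A., 2018. The landscape of empirical risk for nonconvex losses. Annals of Statistics 46, 2747–2774.

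Montanari, A., Saeed, B., 2026. Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969.

Pınar, M.Ç., Hartmann, W.M., 2006. Huber approximation for the non-linear ℓ₁ problem. European Journal of Operational Research 169, 1096–1107.

Stein, E.M., 1993. Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals. Princeton University Press, Princeton.

Tishler, A., Zang, I., 1982. An absolute deviations curve fitting algorithm for nonlinear models. In: Zanakis, S.H., Rustagi, J.S. (Eds.), Optimization in Statistics. North Holland, Amsterdam.

Wang, P., Díaz, M., Jiang, L., 2026. Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization. arXiv:2611.01384.
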